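# A Short Proof of Utility for Private Greedy Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangold, Bellet, Salmon and Tommasi proved that the excess risk of differentially private greedy coordinate descent (DP-GCD) depends on the dimension only through logarithms and $\ell_1$-norm constants of the objective. We give a short, self-contained proof of this theorem. One inequality, with a free weight, shows that each iteration moves the optimality gap a fixed fraction of the way towards a noise floor. This settles the convex and strongly convex cases by the same geometric decay, without the two-phase analysis of a quadratic recursion on which the original proof rests. The argument also removes the assumption on the initial optimality gap.

## 1 Introduction

Differentially private empirical risk minimization asks for an approximate solution of

$$
\min_{w\in\mathbb R^p}\Big\{f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)\Big\}\tag{1}
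$$

that reveals little about any one record $d_i$. In the worst case, the excess risk must grow polynomially with $p$ (Bassily et al., 2014). Mangold et al. (2023) showed that structured problems can do better with DP-GCD, which takes a noisy step along the largest entry of a noisy gradient. Their main theorem gives rates of $(n\epsilon)^{-2/3}$ for convex objectives and $(n\epsilon)^{-2}$ for strongly convex ones, with $p$ appearing explicitly only in logarithms.

The convex case is the difficult one. The distance to the minimizers is bounded, say by $R$, only on the initial sublevel set, and a noisy step may increase $f$. One must therefore confine the iterates while proving that they converge. The original proof derives a quadratic recursion for the gap $\xi_t=f(w^t)-\min f$. It then introduces a hitting time, runs separate inductions before and after it, and solves the recursion by shifting and inverting.

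We work with a linear recursion instead. If the noise is bounded by $\sigma$, then on the sublevel set we have $\xi_{t+1}\le(1-a)\xi_t+a^2R^2+4\sigma^2$ for every weight $a\ge0$. The weight belongs to the analysis only, so we may match it to the noise. With $a=2\sigma/R$, the inequality becomes

$$
\xi_{t+1}\le(1-a)\,\xi_t+a\cdot 4R\sigma .
$$

The next gap is at most an *average of the current gap and a fixed floor*. This gives confinement and convergence at once.

We make three contributions.

1. We prove both parts of the utility theorem from one elementary lemma, with explicit bounds at least as good as those of the original proof.
2. We drop the lower bound on the initial gap. By stopping slightly earlier, we also reduce the logarithm in the convex rate to its $2/3$ power.
3. We obtain the bound for quasi-sparse solutions from the same lemma.

Section 2 credits the ideas we use and Section 3 fixes notation. Section 4 states the results and compares them with the original ones, and Section 5 concludes. The complete proof of the theorem occupies Appendices A.1–A.4.

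## 2 Related Work

**Private optimization in high dimension.** The algorithm and the theorem are due to Mangold et al. (2023, Section 4.3 and Appendix B), and we know of no other proof. We keep the first step of theirs, the smoothness estimate (5) below. Treating Laplace noise as an additive error in a greedy selection goes back to the private Frank–Wolfe method of Talwar et al. (2015), where a constraint keeps the iterates bounded.

**Greedy methods and Frank–Wolfe.** Comparing a greedy step with a partial move towards a reference point is an established technique. Zhang and Yu (2005, Lemma 4.1) obtain a linear recursion in this way for inexact boosting, and control the iterates by the sum of the step sizes. Locatello et al. (2017) transfer the Frank–Wolfe analysis to matching pursuit, with multiplicative selection errors and an assumed bound on the iterates. Nesterov (2013) uses a similar comparison for composite gradient methods. Our lemma is a noisy version of these inequalities, and the induction giving our $1/T$ term is the usual Frank–Wolfe one (Jaggi, 2013). What we add is the observation that, for DP-GCD, a weight matched to the noise makes a separate confinement argument unnecessary.

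**Coordinate descent.** Nutini et al. (2015) analyze greedy selection through strong convexity in the $\ell_1$ norm, including additive selection errors with noiseless steps. Tappenden et al. (2016) use the shift-and-invert treatment of a perturbed quadratic recursion for a monotone inexact method. Comparing $\ell_1$ and $\ell_2$ strong convexity on sparse iterates, as we do in Section 4.3, is an idea of Fang et al. (2020).

## 3 Preliminaries

**Norms.** Given $M_1,\dots,M_p>0$, let

$$
\|w\|_{M,1}=\sum_j\sqrt{M_j}\,|w_j|,\qquad \|w\|_{M,2}^2=\sum_jM_jw_j^2 .
$$

We write $e_j$ for the $j$-th basis vector. The subscripts $\min$ and $\max$ denote extreme values over the coordinates.

**Regularity assumptions.** Throughout, $f$ is convex and differentiable, and attains its minimum $f^*$. It is also *$M$-component-smooth*, meaning that

$$
f(v)\le f(w)+\langle\nabla f(w),v-w\rangle+\tfrac12\|v-w\|_{M,2}^2\qquad\text{for all }v,w .
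$$

It is *$\mu$-strongly convex* for a norm $\|\cdot\|$, where $\mu>0$, if

$$
f(v)\ge f(w)+\langle\nabla f(w),v-w\rangle+\tfrac\mu2\|v-w\|^2\qquad\text{for all }v,w .
$$

We let $R\in(0,\infty)$ be any number such that each $w$ with $f(w)\le f(w^0)$ is within $\|\cdot\|_{M,1}$-distance $R$ of some minimizer. This covers both radii, $R_{M,1}$ and $R_M$, of Mangold et al. (2023). Smoothness at a minimizer gives $f(w^0)-f^*\le R^2/2$. Taking $v-w=e_1$ above gives $\mu\le1$ for either of the two norms.

**Laplace noise.** If $X\sim\mathrm{Lap}(\lambda)$, then $\Pr(|X|>\lambda u)=e^{-u}$ for $u\ge0$.

## 4 Private Greedy CD

### 4.1 The Algorithm

Fix $\epsilon\in(0,1]$, $\delta\in(0,1)$, a starting point $w^0$ and a number of iterations $T$. Let $L_1,\dots,L_p>0$ be the coordinate-wise Lipschitz constants of the loss. The noise scales are

$$
\lambda_j=\lambda_j'=\frac{8L_j}{n\epsilon}\sqrt{T\log(1/\delta)} .
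$$

**Algorithm 1 (DP-GCD; Mangold et al., 2023).** For $t=0,\dots,T-1$, with fresh noise at each step:

1. Draw $\chi_k^t\sim\mathrm{Lap}(\lambda'_k)$ for each $k$, and select $j=j_t\in\arg\max_k|\nabla_kf(w^t)+\chi_k^t|/\sqrt{M_k}$.
2. Draw $\eta^t\sim\mathrm{Lap}(\lambda_j)$, and set $w^{t+1}=w^t-M_j^{-1}\big(\nabla_jf(w^t)+\eta^t\big)e_j$.

The output is $w^T$.

**Remark (privacy).** The privacy of this calibration is a separate statement of Mangold et al. (2023), which we neither use nor reprove. Our analysis needs only $\lambda_j,\lambda'_j\le\nu\sqrt{TM_j}$, with $\nu$ defined below, and does not use Lipschitzness. It therefore also covers a common selection noise level $\lambda'_j/\sqrt{M_j}$. This is useful because report-noisy-max can lose its usual guarantee when the levels differ (Antonova et al., 2025).

### 4.2 Utility Guarantees

Write $\xi_t=f(w^t)-f^*$. For a failure probability $\zeta\in(0,1]$, define

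$$
\nu=\frac{8L_{\max}\sqrt{\log(1/\delta)}}{n\epsilon\sqrt{M_{\min}}},\qquad
\sigma=\nu\sqrt T\log\frac{2Tp}{\zeta},\qquad
\sigma_0=\nu\sqrt T\log\frac{2T}{\zeta}\le\sigma .
$$

**Theorem 1.** *For every $T\ge1$, the following hold with probability at least $1-\zeta$.*

1. *If $f$ is convex and $R$ is as in Section 3, then*

$$
\xi_T\le4R\sigma+\min\Big\{\Big(1-\frac{2\sigma}R\Big)^T\xi_0,\ \frac{4R^2}T\Big\}\qquad\text{when }\xi_0>4R\sigma,\tag{2}
$$

$$
\xi_T\le4R\sigma+\tfrac12T\sigma_0^2\qquad\text{when }\xi_0\le4R\sigma .\tag{3}
$$

2. *If $f$ is $\mu$-strongly convex for $\|\cdot\|_{M,1}$, then*

$$
\xi_T\le\frac{8\sigma^2}{\mu}+\Big(1-\frac\mu2\Big)^T\xi_0 .\tag{4}
$$

*Sketch of proof* (complete in Appendices A.1–A.4). A union bound keeps all the rescaled noise below $\sigma$. If $w^t$ is at distance $r$ from a minimizer, Lemma 4 gives

$$
\xi_{t+1}\le(1-a)\xi_t+a(a-\mu/2)r^2+4\sigma^2\qquad\text{for all }a\ge0,
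$$

with $\mu=0$ in the convex case. The weight $a=\mu/2$ eliminates $r$ and gives (4). The weight $a=2\sigma/R$ gives the geometric bound in (2), and adding $2/(t+4)$ to it gives the other. Finally, (3) holds because no step increases $f$ by more than $\sigma_0^2/2$. ∎

The rates follow by substitution (Appendix A.5). Put

$$
T_*=(R/\nu)^{2/3},\qquad
B=R^{4/3}\nu^{2/3}=\frac{4R^{4/3}L_{\max}^{2/3}\log(1/\delta)^{1/3}}{M_{\min}^{1/3}\,n^{2/3}\epsilon^{2/3}} .
$$

Here $T_*$ is the number of iterations chosen in the original convex proof.

**Corollary 2.** *Each of the following holds with probability at least $1-\zeta$.*

*(a) If $f$ is convex and $T=\Theta(T_*)$, then $\xi_T=O\big(B\log(2Tp/\zeta)\big)$ when $\xi_0>4R\sigma$. Otherwise, the same bound holds with an additional term $O\big(B\log^2(2T/\zeta)\big)$.*

*(b) If $f$ is convex, $\Lambda=\log(3p\lceil T_*\rceil/\zeta)$ and $T=\lfloor T_*\Lambda^{-2/3}\rfloor$, then, whatever the initial gap,*

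$$
\xi_T\le16\,B\,\Lambda^{2/3}.
$$

*(c) If $f$ is $\mu$-strongly convex for $\|\cdot\|_{M,1}$ and $T=\big\lceil\frac2\mu\log(2+2\mu\xi_0/\nu^2)\big\rceil$, then*

$$
\xi_T\le\frac{\nu^2}\mu\Big(1+8T\log^2\frac{2Tp}\zeta\Big)
=\widetilde O\bigg(\frac{L_{\max}^2\log(1/\delta)\log^2(2p/\mu\zeta)}{M_{\min}\,\mu^2n^2\epsilon^2}\bigg).
$$

**Discussion of the utility bounds.** We check that these statements contain the original theorem.

*Explicit bounds.* Let $\beta=2\nu^2T\log^2(8Tp/\zeta)$, so that $\beta>2\sigma^2$. In the convex case, the original proof assumes $\xi_0\ge\sqrt{32R^2\beta}$ and obtains $\xi_T\le8R^2/T+\sqrt{32R^2\beta}$. Since $\sqrt{32R^2\beta}>8R\sigma$, inequality (2) has a weaker hypothesis and a stronger conclusion, for every $T$. In the strongly convex case, the original recursion gives $(1-\mu/4)^T\xi_0+4\beta/\mu$, which exceeds the bound (4).

*Initial gap.* The gap condition printed in the original theorem is not the one used in its proof. Corollary 2(a) covers every initial gap, and so covers both conditions, with the same first power of $\log p$. Corollary 2(b) improves on the stated rate with $T=O(T_*)$ and no gap condition.

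*Logarithms.* The original statement displays a single logarithm in the strongly convex rate, whereas its proof, like ours, produces the square. The second factor has to be read as part of the $\widetilde O$. Indeed, take $p=M_1=1$ and $f(w)=w^2/2$. Then $w^T=-\eta^{T-1}$, so $\xi_T>\frac12\nu^2T\log^2(1/\zeta)$ with probability exactly $\zeta$. With $w^0=R=\nu$ and $T=T_*=1$, the same example shows that the additional term in (a) is needed.

**Remark (a constant weight suffices).** For $T\ge T_*$ we have $\sigma T/R\ge\log(2T)$, so $(1-2\sigma/R)^T\xi_0\le R^2/(8T^2)$. The geometric bound in (2) thus already gives the original convex rate at $T=\lceil T_*\rceil$. The term $4R^2/T$ serves only to cover shorter runs.

### 4.3 Quasi-Sparse Problems

Lemma 4 allows any reference point, and choosing a sparse one gives the following.

**Theorem 3** (proof in Appendix A.6). *Let $w^0=0$ and let $f$ be $\mu_2$-strongly convex for $\|\cdot\|_{M,2}$. Suppose that at most $\tau\le p$ entries of its minimizer exceed $\alpha$ in absolute value. Let $s\ge1$ and $k_t=\tau+\min(t,s)$. With probability at least $1-\zeta$, if every iterate has at most $s$ nonzero entries, then*

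$$
\xi_T\le\prod_{t=1}^T\Big(1-\frac{\mu_2}{2k_t}\Big)\xi_0+\frac{8k_T\sigma^2}{\mu_2}+\frac12M_{\max}(p-\tau)\alpha^2 .
$$

This recovers the finite-$T$ bound of Mangold et al. (2023, Section 4.4). For $T$ of order $(s+\tau)/\mu_2$, up to logarithms, the noise term is $\widetilde O\big(\nu^2(s+\tau)^2/\mu_2^2\big)$. The tuned rate printed there has $\mu_2$ in place of $\mu_2^2$. That form does not follow by substitution in either finite-$T$ bound, and we do not claim it.

## 5 Conclusion and Discussion

The utility theorem for DP-GCD follows from a union bound and one linear inequality, in place of five lemmas. Two of the savings are routine: the Laplace tail replaces a Chernoff bound for sums of squares, and $xy\le(x^2+y^2)/2$ replaces convex conjugation. The main saving is the lemma on the behavior of the iterates (Mangold et al., 2023, Appendix B.3.2). Its hitting time, two regimes and reciprocal recursion are no longer needed, because the gap contracts towards the floor from the first step.

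Like the original theorem, our results concern smooth objectives. They do not cover the proximal variant of DP-GCD.

## A Proof of Utility

### A.1 Bounding the Noise

Use $\sqrt{M_j}\,w_j$ as the $j$-th coordinate. This divides the $j$-th partial derivative and its noise by $\sqrt{M_j}$, and leaves $\xi_t$, $R$ and $\mu$ unchanged. We may therefore assume that every $M_j$ equals $1$ and that every noise scale is at most $\nu\sqrt T$.

Each $|\chi_k^t|$ exceeds $\sigma$ with probability at most $\zeta/(2Tp)$. Conditionally on $j_t$, each $|\eta^t|$ exceeds $\sigma_0$ with probability at most $\zeta/(2T)$. Hence, with probability at least $1-\zeta$,

$$
|\chi_k^t|\le\sigma\quad\text{and}\quad|\eta^t|\le\sigma_0\qquad\text{for all }k\text{ and all }t<T .
$$

We work on this event, and the rest of the proof is deterministic.

### A.2 Descent Lemma

Fix $t<T$, and write $g=\nabla f(w^t)$ and $j=j_t$. By smoothness,

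$$
f(w^{t+1})\le f(w^t)-g_j(g_j+\eta^t)+\tfrac12(g_j+\eta^t)^2\le f(w^t)-\tfrac12g_j^2+\tfrac12\sigma_0^2 .\tag{5}
$$

**Lemma 4.** *Let $v\in\mathbb R^p$ and $r=\|w^t-v\|_1$. Suppose that $f(v)\ge f(w^t)+\langle g,v-w^t\rangle+\frac m2r^2$ for some $m\ge0$. Then, for every $a\ge0$,*

$$
f(w^{t+1})\le(1-a)f(w^t)+af(v)+a\Big(a-\frac m2\Big)r^2+4\sigma^2 .
$$

*Proof.* For every $k$, the selection rule gives $|g_k|-\sigma\le|g_k+\chi_k^t|\le|g_j+\chi_j^t|\le|g_j|+\sigma$. Thus $\|g\|_\infty\le|g_j|+2\sigma$. Using the hypothesis, Hölder's inequality and $xy\le(x^2+y^2)/2$ in turn,

$$
a\Big(f(w^t)-f(v)+\frac m2r^2\Big)\le a\langle g,w^t-v\rangle\le ar|g_j|+2ar\sigma\le a^2r^2+\tfrac12g_j^2+2\sigma^2 .
$$

Add (5). The terms in $g_j^2$ cancel, and $2\sigma^2+\frac12\sigma_0^2\le4\sigma^2$. ∎

### A.3 Convex Functions

If $\xi_0\le4R\sigma$, summing (5) over $t$ gives (3).

Now let $\xi_0>4R\sigma$. Since $\xi_0\le R^2/2$, we have $2\sigma/R<1/4$. Put $y_t=\xi_t-4R\sigma$, so that $y_0>0$. Whenever $y_t\le y_0$, some minimizer $v$ is within distance $R$ of $w^t$. Lemma 4 with $m=0$ then gives $\xi_{t+1}\le(1-a)\xi_t+a^2R^2+4\sigma^2$, that is,

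$$
y_{t+1}\le(1-a)\,y_t+(aR-2\sigma)^2\qquad\text{for all }a\ge0 .\tag{6}
$$

For $a=2\sigma/R$ the square vanishes, so by induction

$$
y_t\le(1-2\sigma/R)^t\,y_0\le y_0\qquad\text{for all }t\le T .
$$

This proves the geometric bound in (2), and shows that (6) holds at every step.

For the other bound, we show that $y_t\le4R^2/(t+4)$. This holds at $t=0$ because $y_0\le R^2/2$. If it holds at $t$, then (6) with $a=\frac{2\sigma}R+\frac2{t+4}<1$ gives

$$
y_{t+1}\le\Big(1-\frac2{t+4}\Big)\frac{4R^2}{t+4}+\frac{4R^2}{(t+4)^2}=\frac{4R^2(t+3)}{(t+4)^2}\le\frac{4R^2}{t+5}.\qquad\blacksquare
$$

### A.4 Strongly Convex Functions

Apply Lemma 4 with $v$ the minimizer, $m=\mu$ and $a=\mu/2$. This gives $\xi_{t+1}\le(1-\mu/2)\xi_t+4\sigma^2$, and summing the geometric series gives (4). Theorem 1 is proved. ∎

### A.5 Rates (Corollary 2)

(a) In (2) and (3), substitute

$$
R\sigma=B\sqrt{\frac T{T_*}}\,\log\frac{2Tp}\zeta,\qquad
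\frac{R^2}T=B\,\frac{T_*}T,\qquad
T\sigma_0^2=B\Big(\frac T{T_*}\Big)^2\log^2\frac{2T}\zeta .
$$

(b) If $T=0$, then $T_*<\Lambda^{2/3}$, and the output $w^0$ satisfies $\xi_0\le R^2=BT_*<B\Lambda^{2/3}$. Otherwise $1\le T\le T_*$, because $\Lambda>1$. Hence $\log(2Tp/\zeta)\le\Lambda$ and $T\sigma\le\nu T^{3/2}\Lambda\le R$. Both (2) and (3) then give $\xi_T\le8R^2/T$. We conclude using $T\ge\frac12T_*\Lambda^{-2/3}$.

(c) The choice of $T$ gives $(1-\mu/2)^T\xi_0\le e^{-\mu T/2}\xi_0\le\nu^2/\mu$. Substitute this and the value of $\sigma$ in (4). ∎

### A.6 Quasi-Sparse Solutions (Theorem 3)

In the original coordinates, let $v$ keep the $\tau$ entries of the minimizer that are largest in absolute value, and set the others to zero. Smoothness at the minimizer gives

$$
0\le f(v)-f^*\le\tfrac12M_{\max}(p-\tau)\alpha^2 .
$$

Now rescale as in A.1, which preserves supports. The vector $w^t-v$ has at most $k_{t+1}$ nonzero entries, so $\|w^t-v\|_2^2\ge\|w^t-v\|_1^2/k_{t+1}$. Lemma 4 therefore applies with $m=\mu_2/k_{t+1}$, and $a=m/2$ gives

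$$
f(w^{t+1})-f(v)\le\Big(1-\frac{\mu_2}{2k_{t+1}}\Big)\big(f(w^t)-f(v)\big)+4\sigma^2 .
$$

Every factor lies in $[0,\,1-\mu_2/(2k_T)]$, so when we unroll the recursion the noise terms sum to at most $8k_T\sigma^2/\mu_2$. Bounding $f(w^0)-f(v)$ by $\xi_0$ and adding $f(v)-f^*$ finishes the proof. ∎
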